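# A Marchenko–Pastur law for linear Monge mapping estimation and optimal transport domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Monge mapping between two distributions is usually estimated by a matrix geometric mean built from empirical covariances. This article computes the spectrum of that estimator when the dimension $d$ is proportional to the sample size $n$. For isotropic data with $d/n\to\gamma<1$, the eigenvalues follow an explicit algebraic law whose endpoints solve $(1+\lambda)^2/(4\lambda)=(1-\gamma)^{-1/2}$. The law gives the exact limit of the mapping error, and of the target error of optimal transport domain adaptation in a two-class model. As $\gamma\to1$, the squared mapping error grows only like $\log\frac1{1-\gamma}$, whereas it grows like $\frac1{1-\gamma}$ if the true target covariance is plugged in. We also determine the law for unequal sample sizes, and prove that isotropic covariances are exactly least favourable for the symmetrized Stein loss.

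## 1 Introduction

The optimal transport between two Gaussian distributions with covariances $\Sigma_1,\Sigma_2$ is affine. Its linear part is the positive definite solution $A$ of $A\Sigma_1A=\Sigma_2$. In practice this equation is solved with empirical covariances, which gives an estimate $\hat A$. Suppose that source and target are the same white noise, so that nothing needs to be moved. By how much does $\hat A$ stretch and compress the data?

For one empirical covariance the corresponding question is answered by the Marchenko–Pastur law [19], and for a ratio of two by Wachter's law [24]. We answer it for the Monge mapping.

**Linear Monge mapping in statistical learning.** Optimal transport domain adaptation (OTDA) transfers a classifier between domains through an estimated transport map [7]. Flamary, Lounici and Ferrari [12] analysed the linear case. For well-conditioned covariances they bound $\|\hat A-A\|$ by a multiple of $\sqrt{d/n}$, and deduce bounds on the mapping error and the target risk. Their constants are unspecified, and their perturbation argument needs $n$ to be a large multiple of $d$. Their image experiments, however, pass through the range $n\approx d$. Later work gives rates for general classes of potentials [9] and studies regularized estimators [8]. These results do not identify the error when $d/n$ stays positive.

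**Random matrices and matrix means.** In the proportional regime, exact asymptotics are known for Gaussian transport *costs* [23, 26]. These rest on the eigenvalues of a product such as $\hat\Sigma_1\hat\Sigma_2$, which do not determine the eigenvalues of the *map*. Closest to our question is the work of Lodhia [17], who found the limiting spectrum of the harmonic mean of Wishart matrices; see also [18]. The harmonic mean reduces to a free additive convolution, and other rational expressions can be linearized [15]. The geometric mean is not rational. To our knowledge, the limiting spectrum of $\hat A$ has not been computed before.

Our proof conditions on $\hat A$ and integrates by parts in the remaining variable. It borrows several ideas. The Jacobian is of the kind found in the Bures ensemble [13]. The integration by parts is a loop equation, as used for two-matrix models [10], and we solve it by the factorization of Spitzer and Baxter [4]. The functional inversion that results is of the type Matytsin found for the Itzykson–Zuber integral [20]; see also [14].

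**Contributions.**

- We obtain the limiting spectral law of the empirical Monge mapping for isotropic data. For balanced samples, the density and the edges are in closed form.
- We compute the exact mapping error and show that it has only a logarithmic singularity at $n=d$.
- For general covariances we prove a bound on the Stein loss that is free of condition numbers and is attained.
- We derive the exact target error of OTDA in a two-class model.

**Organization of the paper.** Section 2 contains the results on the mapping and Section 3 applies them to domain adaptation. Section 4 evaluates the formulas and Section 5 concludes. The proofs are in Section 6.

**Definitions and notations.** For positive definite $P_1,P_2$, the geometric mean $P_1^{-1}\#P_2$ is the unique positive definite solution $X$ of $XP_1X=P_2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Phi$ for the standard normal distribution function. The spectral distribution of a matrix is the uniform measure on its eigenvalues. All limits of random quantities are in probability as $d\to\infty$, and measures converge weakly.

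## 2 Spectrum of the empirical linear Monge mapping

**Model and estimator.** For $j=1,2$ we observe $n_j$ independent copies of $m_j+\Sigma_j^{1/2}Z\in\mathbb R^d$, and the two samples are independent. The coordinates of $Z$ are i.i.d. with a fixed sub-Gaussian law of mean $0$ and variance $1$. As in [12], the eigenvalues of $\Sigma_1,\Sigma_2$ stay in a fixed compact subset of $(0,\infty)$. We assume
$$d/n_j\to\gamma_j\in(0,1).$$
With empirical means $\hat m_j$ and covariances $\hat\Sigma_j$, the Monge mapping and its estimate are
$$T(x)=m_2+A(x-m_1),\qquad A=\Sigma_1^{-1}\#\Sigma_2,$$
$$\hat T(x)=\hat m_2+\hat A(x-\hat m_1),\qquad \hat A=\hat\Sigma_1^{-1}\#\hat\Sigma_2 .$$
We study the relative error
$$M=A^{-1/2}\hat AA^{-1/2}.$$
Call the pair $(\Sigma_1,\Sigma_2)$ *white* if $\Sigma_1\Sigma_2$ is a multiple of the identity. Two isotropic covariances form a white pair. Every positive definite $A$ is the Monge matrix of a white pair, namely $(A^{-1},A)$. Let $\hat C_j=\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}$ be the empirical covariances of the standardized samples.

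**Lemma 1.** *Let $\Sigma_0=A^{1/2}\Sigma_1A^{1/2}$. Then $\Sigma_0^2$ is similar to $\Sigma_1\Sigma_2$, and $M$ is the empirical Monge matrix between two samples that both have population covariance $\Sigma_0$. For a white pair, $M=\hat C_1^{-1}\#\hat C_2$ and $\hat A\Sigma_1^{1/2}=\Sigma_2^{1/2}M$.*

**The limiting law.** For $\gamma\in(0,1)$ define
$$\lambda_+=\frac1{\lambda_-}=\frac{1+\sqrt{1-\sqrt{1-\gamma}}}{1-\sqrt{1-\sqrt{1-\gamma}}},\qquad Q(N)=(1-\gamma)N^2+(2+\gamma)N+1. \tag{1}$$
Our main result is the following.

**Theorem 1.** *Let the pair be white and $\gamma_1=\gamma_2=\gamma$. The spectral distribution of $M$ converges to the law $\nu_\gamma$ on $[\lambda_-,\lambda_+]$ with density*
$$f_\gamma(x)=\frac{|1-x^{-2}|}{2\pi\gamma N}\sqrt{\frac{1-(1-\gamma)N}{N-1}},\qquad\text{where } N>0 \text{ solves } Q(N)=\frac{(1+x)^4}{4x^2}. \tag{2}$$
*This law is invariant under $x\mapsto1/x$. For Gaussian data, moreover, $\lambda_{\max}(M)\to\lambda_+$ and $\lambda_{\min}(M)\to\lambda_-$.*

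**Exact mapping error.** The loss considered in [12] is $\mathcal D(T,\hat T)=\mathbb E_x\|T(x)-\hat T(x)\|$, where $x$ is a new source point. Let $\beta_k=\int x^k\,d\nu_\gamma$ and $R(\gamma)=\beta_2-2\beta_1+1$.

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathcal D(T,\hat T)^2/\operatorname{tr}\Sigma_2\to R(\gamma)$. The two moments are*
$$\beta_1=\frac2{1+\sqrt{1-\gamma}},\qquad \beta_2=\frac2{\pi\gamma}\int_1^{\frac1{1-\gamma}}\frac{Q'(N)\sqrt{Q(N)}}N\sqrt{\frac{1-(1-\gamma)N}{N-1}}\,dN-4\beta_1-3. \tag{3}$$
*We have $R(\gamma)\sim\gamma/2$ as $\gamma\to0$, and*
$$R(\gamma)=\frac{6\sqrt3}\pi\log\frac1{1-\gamma}+O(1)\qquad\text{as }\gamma\to1. \tag{4}$$

**Unequal sample sizes.** Put $c_j=1/\gamma_j$. Let $\rho$ be the law whose image under $t\mapsto t^2$ is the free multiplicative convolution of the free Poisson laws of rates $c_1$ and $c_2$. It has compact support in $(0,\infty)$. By the $S$-transform formula [21], the function $m(z)=\int\frac{t^2}{z^2-t^2}\,\rho(dt)$ is the solution vanishing at infinity of
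$$z^2m=(1+m)(c_1+m)(c_2+m). \tag{5}$$
Let $\Gamma$ be a positively oriented circle in $\{\operatorname{Re}z>0\}$ enclosing $\operatorname{supp}\rho$. For large $|\xi|$ and $k=0,1$, set
$$\varphi(z)=\int\Big(\frac1{z-t}+\frac2{z+t}\Big)\rho(dt)+\frac{c_1+c_2-2}z,\qquad J_k(\xi)=-\frac1{2\pi i}\oint_\Gamma\log\Big(1-\frac{\varphi(z)}\xi\Big)\frac{dz}{z^k}.$$

**Theorem 2.** *Let the pair be white and $\gamma_1,\gamma_2\in(0,1)$. The spectral distribution of $\sqrt{n_2/n_1}\,M$ converges to the compactly supported law $\nu$ determined by*
$$\int\frac{\zeta+x}{\zeta-x}\,\nu(dx)=(\zeta-\zeta^{-1})J_0(\xi)+(c_2-c_1)\big(e^{J_1(\xi)}-1\big),\qquad \xi=\zeta+\zeta^{-1}, \tag{6}$$
*for large $|\zeta|$. For Gaussian data, the extreme eigenvalues converge to the endpoints of $\operatorname{supp}\nu$.*

**General covariances.** The white case also governs the worst case. Consider the symmetrized Stein loss
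$$\mathcal L(\hat A,A)=\frac1{2d}\operatorname{tr}\big(A^{-1}\hat A+\hat A^{-1}A\big)-1 .$$

**Theorem 3.** *Let the data be Gaussian and $\gamma_1=\gamma_2=\gamma$. For every pair $(\Sigma_1,\Sigma_2)$ in the model, white or not,*
$$\mathcal L(\hat A,A)\le\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}}+o_{\mathbb P}(1). \tag{7}$$
*If the spectral distribution of $\Sigma_1\Sigma_2$ converges, then $\mathcal L(\hat A,A)$ has a deterministic limit. This limit equals the bound if and only if the limiting spectral distribution is a point mass.*

### Comments

- **Shape of the law.** For small $\gamma$, the law is close to a semicircle of radius $\sqrt{2\gamma}$ centred at $1$. As $\gamma\to1$ we have $\lambda_+\sim4/\sqrt{1-\gamma}$, and the density converges pointwise to
$$\frac{12\sqrt3\;x(1+x)}{\pi(1+x^2)(1+4x+x^2)\sqrt{1+6x+x^2}},\qquad x>0 .$$
Its $x^{-3}$ tail is the source of the logarithm in (4).

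- **More target data can hurt.** Let $\Sigma_1=\Sigma_2=I$ and $d/n_1\to\gamma$. If $n_2/d\to\infty$, then $\|\hat A-\hat\Sigma_1^{-1/2}\|\to0$, so $d^{-1}\operatorname{tr}\hat A^2\to(1-\gamma)^{-1}$. By the triangle inequality, the normalized squared error is asymptotically at least
$$\big((1-\gamma)^{-1/2}-1\big)^2. \tag{8}$$
By (4), for $\gamma$ near $1$ the plug-in estimator is much more accurate if all but $n_1$ target samples are discarded. The lower bound (8) also applies, with $n_1=n_2$, to the correlation alignment map $\hat\Sigma_2^{1/2}\hat\Sigma_1^{-1/2}$ of [22] without regularization, since its normalized squared Frobenius norm has the same limit.

- **Sharp constant in operator norm.** Take Gaussian data, $\gamma_1=\gamma_2=\gamma$ and any pair of covariances. By Lemma 1, $M=C_1^{-1}\#C_2$ for two Wishart matrices with a common population covariance. The extreme eigenvalues of $C_1^{-1}C_2$ tend to $(1\pm\sqrt{2\gamma-\gamma^2})^2/(1-\gamma)^2$ [2, 24]. Monotonicity of the geometric mean [5] gives
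$$\|\log M\|\le\operatorname{arccosh}\tfrac1{1-\gamma}+o_{\mathbb P}(1).$$
By Theorem 1, white pairs attain $\operatorname{arccosh}\big(2(1-\gamma)^{-1/2}-1\big)$. The worst relative error is therefore $\sqrt{2\gamma}\,(1+O(\gamma))$.

## 3 Domain adaptation generalization error

We now compute what estimating the mapping costs in classification.

**A two-class model.** Let $Y$ be uniform on $\{-1,1\}$. Given $Y$, let $Z\sim\mathcal N(Y\theta,I-\theta\theta^\top)$, where $\|\theta\|^2=\eta\in(0,1)$ is fixed. Then $Z$ has mean $0$ and covariance $I$. For a white pair, the source and target features are
$$X^s=\Sigma_1^{1/2}Z,\qquad X^t=T(X^s)=m_2+\Sigma_2^{1/2}Z,$$
and both carry the label $Y$. In both domains the Bayes error is $\Phi\big(-\sqrt{\eta/(1-\eta)}\big)$.

The mapping $\hat T$ is estimated from $n_1$ and $n_2$ unlabeled points. From $n_l$ further labeled source points we form the linear discriminant with known source covariance,
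$$\hat f(x)=\operatorname{sign}(\hat\mu^\top\Sigma_1^{-1}x),\qquad \hat\mu=\frac1{n_l}\sum_{i=1}^{n_l}Y_iX_i^s .$$
OTDA predicts in the target domain with $\hat f\circ\hat T^{-1}$.

**Theorem 4.** *Let $\gamma_1=\gamma_2=\gamma$ and $d/n_l\to\gamma_l\in[0,\infty)$. The target misclassification probability of $\hat f\circ\hat T^{-1}$, given the training data, converges to*
$$\Phi\left(-\frac{\eta}{\sqrt{(\eta+\gamma_l)\,\beta_2/\beta_1^2-\eta^2}}\right).$$

The mapping enters only through the factor $\beta_2/\beta_1^2$, which would be $1$ for the true mapping. For small $\gamma$ this factor is $1+\gamma/2+o(\gamma)$. Adaptation thus adds an error of order $d/n$, although the mapping error $\mathcal D(T,\hat T)$ that drives the bound of [12] is of order $d/\sqrt n$.

## 4 Numerical illustration

The table evaluates (1), (3) and (8), with the integral in (3) computed by quadrature. The entries are values of the formulas, not simulations.

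| $d/n$ | $\lambda_-$ | $\lambda_+$ | $\beta_1$ | $R(\gamma)$ | lower bound (8) |
|---|---|---|---|---|---|
| 0.1 | 0.631 | 1.586 | 1.026 | 0.056 | 0.003 |
| 0.5 | 0.298 | 3.359 | 1.172 | 0.473 | 0.172 |
| 0.9 | 0.095 | 10.55 | 1.519 | 2.63 | 4.68 |
| 0.99 | 0.026 | 37.97 | 1.818 | 7.97 | 81 |

With ten samples per dimension and no shift at all, the estimated mapping stretches some direction by 59%. At $d/n=0.9$, balanced samples already give a smaller error than exact knowledge of the target covariance.

## 5 Conclusion

The empirical linear Monge mapping of a white pair has an exactly computable spectrum. This gives its extreme eigenvalues, its mapping error and its cost in domain adaptation for every $d/n<1$. For other pairs we have obtained the limiting Stein loss and bounds in operator norm, but not the whole spectral law. Theorem 3 suggests that $[\lambda_-,\lambda_+]$ asymptotically contains the spectrum of $M$ for every Gaussian pair. We have not proved this, nor the convergence of the extreme eigenvalues for non-Gaussian data.

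## 6 Proofs

### 6.1 Proof of Lemma 1

The equation $A\Sigma_1A=\Sigma_2$ gives $\Sigma_0=A^{-1/2}\Sigma_2A^{-1/2}$. Hence $\Sigma_0^2=A^{1/2}\Sigma_1\Sigma_2A^{-1/2}$.

Multiply the source sample by $A^{1/2}$ and the target sample by $A^{-1/2}$. Both then have population covariance $\Sigma_0$. Their empirical covariances $C_1=A^{1/2}\hat\Sigma_1A^{1/2}$ and $C_2=A^{-1/2}\hat\Sigma_2A^{-1/2}$ satisfy $MC_1M=C_2$, so $M=C_1^{-1}\#C_2$.

For a white pair, $\Sigma_0=\sigma_0I$ and $A=\sigma_0\Sigma_1^{-1}=\Sigma_2/\sigma_0$. Therefore $C_j=\sigma_0\hat C_j$ and $\hat A\Sigma_1^{1/2}=\sqrt{\sigma_0}\,A^{1/2}M=\Sigma_2^{1/2}M$. The argument uses only that $Z$ has covariance $I$. ∎

### 6.2 Proof of Theorems 1 and 2

Set $W_j=(n_j/d)\hat C_j$ and
$$K=W_1^{-1}\#W_2=\sqrt{n_2/n_1}\,M,\qquad S=K^{1/2}W_1K^{1/2},\qquad B=K+K^{-1}.$$
Then
$$W_1=K^{-1/2}SK^{-1/2},\qquad W_2=K^{1/2}SK^{1/2}. \tag{9}$$
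The limiting spectrum of $S$ is known, because $S^2$ is similar to $W_1W_2$. We deduce from it the spectrum of $B$, and then that of $K$.

#### 6.2.1 Passing to the free limit

We use three standard facts.

**(F1)** Let $D$ be a deterministic symmetric matrix with bounded norm and convergent spectral distribution. Normalized traces of polynomials in $(W_1,W_2,D)$ converge to those of a free triple. The limit $w_j$ of $W_j$ is free Poisson, with all free cumulants equal to $c_j$. See [16] for Gaussian data. For general data, apply [1, Theorem 5.4.5] to Wigner matrices containing the data as off-diagonal blocks. Centring is a perturbation of rank one and bounded norm.

**(F2)** With probability tending to one, the spectra of $W_1,W_2$ lie in a fixed compact subset of $(0,\infty)$ [3, 25].

**(F3)** For Gaussian data, the operator norms of polynomials in $(W_1,W_2)$ converge to those of the same polynomials in $(w_1,w_2)$. This is [6] in the complex case. In the real case it follows, by the same block embedding, from the strong asymptotic freeness of GOE and deterministic matrices [11, Section 4.2].

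We realize the limits in a von Neumann algebra with a faithful normal trace $\tau$. Define $a,s,b$ from $w_1,w_2$ as $K,S,B$ were defined from $W_1,W_2$.

On the event in (F2), any expression built from sums, products and continuous functional calculus is uniformly approximable in norm by noncommutative polynomials. So (F1) and (F3) extend to such expressions. In particular:

- the spectral distribution of $K$ converges to the law of $a$;
- for Gaussian data, $\|K^{\pm1}\|\to\|a^{\pm1}\|$;
- the law of $s$ is $\rho$.

Since $\tau$ is faithful, the spectrum of $a$ is the support of its law. It remains to compute that law. It does not depend on the distribution of $Z$, so we may take $Z$ Gaussian.

We also record a recursion. Suppose $w$ is free from an algebra $\mathcal B$ and has $k$-th free cumulant $pq^{k-1}$. For every word $P$ in $w$ and $\mathcal B$,
$$\tau(wP)=p\,\tau(P)+q\sum_{P=P'wP''}\tau(P')\,\tau(wP''). \tag{10}$$
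Indeed, in the moment–cumulant formula the first $w$ is either a singleton or is joined to a next occurrence of $w$ in its block.

#### 6.2.2 A closed loop equation

For $g$ smooth near $\operatorname{supp}\rho$, define
$$(Lg)(z)=\int\Big(\frac{g(z)-g(t)}{z-t}+\frac{2g(z)}{z+t}\Big)\rho(dt)+(c_1+c_2-2)\frac{g(z)}z .$$

**Proposition 1.** *For every continuous $f$ and every such $g$,*
$$\tau\big(f(a)\,b\,g(s)\big)=\tau\big(f(a)\,(Lg)(s)\big). \tag{11}$$

*Proof.* The density of $W_j$ is proportional to $(\det W_j)^{(n_j-d-2)/2}e^{-\frac d2\operatorname{tr}W_j}$. We change variables from $(W_1,W_2)$ to $(W_1,K)$, and then to $(S,K)$.

For fixed $W_1$, the derivative of $K\mapsto KW_1K$ sends $K^{1/2}HK^{1/2}$ to $K^{1/2}(HS+SH)K^{1/2}$. Its determinant on symmetric matrices is thus $\prod_{i\le j}(s_i+s_j)$, where the $s_i$ are the eigenvalues of $S$. The second change of variables is linear for fixed $K$, with a Jacobian that depends on $K$ only.

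By (9), $\operatorname{tr}W_1+\operatorname{tr}W_2=\operatorname{tr}SB$. Also $\prod_{i\le j}(s_i+s_j)$ is proportional to $(\det S)^{1/2}\prod_{i,j}(s_i+s_j)^{1/2}$. The conditional density of $S$ given $K$ is therefore
$$p(S)\propto\prod_{i,j}(s_i+s_j)^{1/2}\,(\det S)^{k/2}\,e^{-\frac d2\operatorname{tr}SB},\qquad k=n_1+n_2-2d-3 .$$

By linearity and a cutoff, we may take $f,g$ real and compactly supported in $(0,\infty)$. Put $F=f(K)$ and consider the vector field
$$V(S)=\tfrac12\big(Fg(S)+g(S)F\big)$$
on symmetric matrices with the Frobenius inner product. In an eigenbasis of $S$, the derivative of $g(S)$ multiplies entry $(i,j)$ by the divided difference $g_{ij}=\frac{g(s_i)-g(s_j)}{s_i-s_j}$, with $g_{ii}=g'(s_i)$. Hence
$$\operatorname{div}V=\sum_{i<j}g_{ij}\frac{F_{ii}+F_{jj}}2+\sum_ig'(s_i)F_{ii}=\frac12\sum_iF_{ii}\Big(\sum_jg_{ij}+g'(s_i)\Big).$$
Since $F$ commutes with $B$,
$$\langle V,\nabla\log p\rangle=\sum_iF_{ii}\,g(s_i)\Big(\sum_j\frac1{s_i+s_j}+\frac k{2s_i}\Big)-\frac d2\operatorname{tr}\big(FBg(S)\big).$$

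For large $d$, the density $p$ extended by zero is $C^1$ and decays exponentially together with its gradient. Thus $\int\operatorname{div}(pV)=0$. Multiplying by $2/d^2$ and averaging over $K$ gives
$$\mathbb E\,\frac1d\operatorname{tr}\big(FBg(S)\big)=\mathbb E\,\frac1d\sum_iF_{ii}\bigg[\frac1d\sum_j\Big(g_{ij}+\frac{2g(s_i)}{s_i+s_j}\Big)+\frac kd\,\frac{g(s_i)}{s_i}+\frac{g'(s_i)}d\bigg].$$
Both integrands are bounded uniformly in $d$, and $k/d\to c_1+c_2-2$. By Section 6.2.1, $d^{-1}\sum_j\delta_{s_j}\to\rho$ and $d^{-1}\sum_iF_{ii}h(s_i)\to\tau(f(a)h(s))$ for continuous $h$. The double sum integrates a continuous kernel against the product of these two measures, so it converges too. Bounded convergence yields (11). ∎

#### 6.2.3 Solving the loop equation

For holomorphic $g$ and $z\notin\operatorname{supp}\rho$, we can write
$$Lg=\varphi g-\mathcal Cg,\qquad(\mathcal Cg)(z)=\int\frac{g(t)}{z-t}\,\rho(dt).$$
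Fix $\xi$ with $|\xi|$ large. On a thin annulus around $\Gamma$, split the Laurent series as
$$\log(1-\varphi/\xi)=\ell_{\rm in}+\ell_{\rm out}.$$
Here $\ell_{\rm in}$ is holomorphic on and inside $\Gamma$, while $\ell_{\rm out}$ is holomorphic on and outside $\Gamma$ and vanishes at infinity. Cauchy's formula gives
$$\lim_{z\to\infty}z\,\ell_{\rm out}(z)=-J_0(\xi),\qquad\ell_{\rm out}(0)=J_1(\xi).$$

Take $g=e^{-\ell_{\rm in}}$. Near $\Gamma$,
$$\xi g-Lg=\xi e^{\ell_{\rm out}}+\mathcal Cg .$$
The left side is holomorphic inside $\Gamma$. The right side is holomorphic outside and tends to $\xi$ at infinity. By Liouville's theorem both sides equal $\xi$. In particular $\mathcal Cg=\xi(1-e^{\ell_{\rm out}})$. Reading this at infinity and at zero gives
$$\int g\,d\rho=\xi J_0(\xi),\qquad\int\frac{g(t)}t\,\rho(dt)=\xi\big(e^{J_1(\xi)}-1\big). \tag{12}$$

Now apply (11) with $f(a)=h(a)(\xi-b)^{-1}$, for any continuous $h$. Since $\xi g-Lg=\xi$, we get
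$$\tau\big(h(a)(\xi-b)^{-1}\big)=\xi^{-1}\tau\big(h(a)g(s)\big). \tag{13}$$
With $h=1$, this says $\tau((\xi-b)^{-1})=J_0(\xi)$. Expanding in powers of $1/\xi$, we obtain for every polynomial $P$
$$\tau\big(P'(b)\big)=\frac1{2\pi i}\oint_\Gamma P(\varphi(z))\,dz. \tag{14}$$

#### 6.2.4 End of the proof of Theorem 2

Apply (10) to $w_2(w_1w_2)^k$:
$$\tau\big(w_2(w_1w_2)^k\big)=c_2\,\tau\big((w_1w_2)^k\big)+\sum_{i+j=k-1}\tau\big(w_1(w_2w_1)^i\big)\,\tau\big(w_2(w_1w_2)^j\big).$$
The sum is unchanged when the indices $1$ and $2$ are exchanged. Subtracting the exchanged identity and using (9), we find
$$\tau\big((a-a^{-1})s^{2k+1}\big)=(c_2-c_1)\,\tau(s^{2k}),\qquad k\ge0 .$$
Odd polynomials are dense in the continuous functions on $\operatorname{supp}\rho\subset(0,\infty)$. Hence $\tau((a-a^{-1})g(s))=(c_2-c_1)\int g(t)t^{-1}\rho(dt)$ for all continuous $g$. By (12) and (13),
$$\tau\big((a-a^{-1})(\xi-b)^{-1}\big)=(c_2-c_1)\big(e^{J_1(\xi)}-1\big).$$
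For $\xi=\zeta+\zeta^{-1}$ we have
$$(\zeta+a)(\zeta-a)^{-1}=(\zeta-\zeta^{-1}+a-a^{-1})(\xi-b)^{-1}.$$
Taking the trace proves (6). ∎

#### 6.2.5 End of the proof of Theorem 1

Now $c_1=c_2=c=1/\gamma$. Put $\alpha=c-1$, $\varepsilon=\alpha/c=1-\gamma$ and $G(z)=\int(z-t)^{-1}\rho(dt)$. Then
$$\varphi(z)=G(z)-2G(-z)+2\alpha/z.$$

**The three roots of a cubic.** By (5), the function
$$v_0(z)=\frac{c+m(z)}z=\frac\alpha z+\frac{G(z)-G(-z)}2 \tag{15}$$
is a root of
$$zv^3-\alpha v^2-zv+c=0,\qquad\text{that is,}\qquad z=\mathcal Z(v):=\frac{c-\alpha v^2}{v(1-v^2)}. \tag{16}$$
The rational map $\mathcal Z$ is odd and has degree three. Its four critical points solve $\alpha v^4-(2c+1)v^2+c=0$. They are real, and none is a zero or a pole of $\mathcal Z$. So we can choose a compact interval $\mathcal I\subset(0,\infty)$ containing $\operatorname{supp}\rho$ such that all critical values lie in $\mathcal I\cup(-\mathcal I)$. We take $\Gamma$ to enclose $\mathcal I$.

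The map $\mathcal Z$ sends $i\mathbb R\cup\{\infty\}$ into itself. The number of roots of (16) with $\operatorname{Re}v>0$, counted with multiplicity, is therefore constant on $\{\operatorname{Re}z<0\}$. As $z\to-\infty$ the roots are asymptotic to $1$, $-1$ and $c/z$, so this number is one. Call that root $v_+(z)$. It is holomorphic on the left half-plane.

Over the complement of $\mathcal I\cup(-\mathcal I)$ in the Riemann sphere, $\mathcal Z$ is a covering. The fundamental group of this complement is generated by a loop around $-\mathcal I$ in the left half-plane, and that loop fixes $v_+$. Hence $v_+$ extends meromorphically to the complement of $\mathcal I$. A pole could occur only at $z=0$. As $z\to0^-$, two roots tend to $\pm\varepsilon^{-1/2}$ and the third tends to $-\infty$. Thus $v_+$ is holomorphic off $\mathcal I$, with
$$v_+(\infty)=1,\qquad v_+(0)=\varepsilon^{-1/2}.$$

Set $v_-(z)=-v_+(-z)$. The functions $v_0,v_+,v_-$ are the three roots of (16) near infinity, and hence on their whole common domain. Their sum is $\alpha/z$. With (15), this gives
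$$G(z)+2v_+(z)=G(-z)+2v_+(-z).$$
The left side is holomorphic off $\mathcal I$ and the right side is holomorphic off $-\mathcal I$. Both tend to $2$ at infinity, so Liouville's theorem gives $G=2-2v_+$. It follows that
$$\varphi=2(v_0-v_-)-2 .$$

**Moving the contour to the imaginary axis.** Exchange $v_0$ and $v_+$ in the last formula, and define
$$\psi(z)=2(v_+-v_-)-2=2-G(z)-G(-z)=2+\int\frac{2t}{t^2-z^2}\,\rho(dt).$$
By Vieta's formulas, $v_0+v_+$ and $v_0v_+$ are polynomials in $v_-$ and $1/z$. For any polynomial $P$, the function $P(\varphi)+P(\psi)$ is symmetric in $v_0,v_+$, so it is also a polynomial in $v_-$ and $1/z$. It is therefore holomorphic on $\{\operatorname{Re}z>0\}$, and its integral over $\Gamma$ vanishes.

Choose $P$ with $P(2)=0$, so that $P(\psi(z))=O(|z|^{-2})$. In (14), replace $P(\varphi)$ by $-P(\psi)$ and expand $\Gamma$ to the boundary of the right half-plane. Since $\psi$ is even,
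$$\tau\big(P'(b)\big)=\frac1\pi\int_0^\infty P\big(\psi(iy)\big)\,dy .$$
The function $y\mapsto\psi(iy)=2+\int\frac{2t}{t^2+y^2}\rho(dt)$ decreases strictly from $\psi(0)=4\varepsilon^{-1/2}-2$ to $2$. Let $y(u)$ be its inverse. By Fubini's theorem,
$$\tau\big(P'(b)\big)=\int_2^{4\varepsilon^{-1/2}-2}P'(u)\,\frac{y(u)}\pi\,du. \tag{17}$$
As $P'$ is an arbitrary polynomial, $b$ has density $y(u)/\pi$ on this interval.

**Computing the inverse function.** At $z=iy$ with $y>0$, write $v_+=r+iq$. Then $v_-=-r+iq$, and $v_0=ip$ for a real $p$. Also $\psi(iy)=4r-2$, so $r>1$. With $N=r^2+q^2>1$, Vieta's formulas for (16) read
$$p+2q=-\alpha/y,\qquad N+2pq=1,\qquad pN=-c/y .$$
The first and third give $2q=-p(1-\varepsilon N)$. The second then gives $p^2(1-\varepsilon N)=N-1$, and so $4q^2=(N-1)(1-\varepsilon N)$. Consequently
$$4r^2=4N-4q^2=Q(N),\qquad y=\frac1{\gamma N}\sqrt{\frac{1-\varepsilon N}{N-1}}. \tag{18}$$

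Exchanging $w_1$ and $w_2$ preserves their joint law and sends $a$ to $a^{-1}$. So the law of $a$ is invariant under inversion, and its density is
$$\frac{|1-x^{-2}|}{2\pi}\,y(x+x^{-1}).$$
At $u=x+x^{-1}$ we have $r=(1+x)^2/(4x)$, and (18) gives (2). The endpoints solve $(1+\lambda)^2/(4\lambda)=\varepsilon^{-1/2}$, which gives (1). The convergence statements were established in Section 6.2.1. ∎

### 6.3 Proof of Corollary 1

**Limit of the error.** Let $\bar Z_j$ be the standardized sample means. By Lemma 1, for $x=m_1+\Sigma_1^{1/2}Z$,
$$\hat T(x)-T(x)=\Sigma_2^{1/2}\big((M-I)Z+\bar Z_2-M\bar Z_1\big).$$
The norms of $M$ and $\bar Z_j$ are $O_{\mathbb P}(1)$. Put $H=(M-I)\Sigma_2(M-I)$. Given the training data, $Z^\top HZ$ has mean $\operatorname{tr}H$ and variance $O(d\|H\|^2)$. Hence
$$\mathcal D(T,\hat T)=\sqrt{\operatorname{tr}H}+O_{\mathbb P}(d^{1/4}).$$
Along any subsequence on which the spectral distribution of $\Sigma_2$ converges, the freeness in (F1) gives $\operatorname{tr}H/\operatorname{tr}\Sigma_2\to\tau((a-1)^2)=R(\gamma)$. The limit therefore holds along the whole sequence.

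**Moments.** By (17) and (18), $b+2$ has the law of $2\sqrt{Q(N)}$, where $N$ has density
$$\frac{Q'(N)}{\pi\gamma N\sqrt{Q(N)}}\sqrt{\frac{1-\varepsilon N}{N-1}},\qquad1<N<1/\varepsilon .$$
Invariance under inversion gives $\tau(b+2)=2\beta_1+2$ and $\tau((b+2)^2)=2\beta_2+8\beta_1+6$. The second identity is the formula for $\beta_2$. For the first, we use
$$\int_1^{1/\varepsilon}\sqrt{\frac{1-\varepsilon N}{N-1}}\,dN=\frac{\pi\gamma}{2\sqrt\varepsilon},\qquad\int_1^{1/\varepsilon}\sqrt{\frac{1-\varepsilon N}{N-1}}\,\frac{dN}N=\pi(1-\sqrt\varepsilon).$$
These give $\beta_1+1=\gamma^{-1}\big(\gamma\sqrt\varepsilon+(2+\gamma)(1-\sqrt\varepsilon)\big)$, that is, $\beta_1=2/(1+\sqrt\varepsilon)$.

**Asymptotics.** As $\gamma\to0$, the support of $\nu_\gamma$ shrinks to $\{1\}$. Thus
$$R(\gamma)\sim\int\frac{(x-1)^2}x\,d\nu_\gamma=2(\beta_1-1)\sim\frac\gamma2 .$$
As $\gamma\to1$, the range $1<N<2$ contributes $O(1)$ to the integral in (3). Uniformly on $2\le N\le1/\varepsilon$, the integrand is
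$$\frac{3\sqrt3}N\big(1+O(N^{-1}+\varepsilon N)\big).$$
The integral is therefore $3\sqrt3\log(1/\varepsilon)+O(1)$, which proves (4). ∎

### 6.4 Proof of Theorem 3

By passing to subsequences, we may assume that the spectral distribution of $\Sigma_0$ converges. By Lemma 1 and Gaussianity, $M$ has the law of $C_1^{-1}\#C_2$ with $C_j=\Sigma_0^{1/2}\hat C_j\Sigma_0^{1/2}$.

Let $\sigma$ be the limit of $\Sigma_0$ in (F1). Put $x_j=\gamma\,\sigma^{1/2}w_j\sigma^{1/2}$ and $a_\sigma=x_1^{-1}\#x_2$. Exchanging $x_1$ and $x_2$ inverts $a_\sigma$, so Section 6.2.1 gives
$$\mathcal L(\hat A,A)\to\tau(a_\sigma)-1.$$
Writing $x_1,x_2$ as in (9) and using $\frac2\pi\int_0^\infty\frac{s}{s^2+t^2}\,dt=1$, we obtain the standard representation
$$a_\sigma=\frac2\pi\int_0^\infty(x_1+t^2x_2^{-1})^{-1}\,dt. \tag{19}$$

**The integrand.** Put $u=t^{-2}$ and $U=(1+ux_1x_2)^{-1}$. The elements $x_2U=(x_2^{-1}+ux_1)^{-1}$ and $Ux_1=(x_1^{-1}+ux_2)^{-1}$ are positive. By symmetry, $\tau(\sigma x_2U)=\tau(\sigma Ux_1)$.

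Applied to $\gamma w_j$, the recursion (10) becomes
$$\tau(x_jP)=\tau(\sigma P)+\gamma\sum_{P=P'x_jP''}\tau(\sigma P')\,\tau(x_jP'').$$
Let $h$ be a polynomial in $\sigma$. Expanding $U$ in powers of $u$ gives
$$\tau(x_1x_2Uh)=\tau(\sigma x_2Uh)-\gamma u\,\tau(\sigma x_2U)\,\tau(x_1x_2Uh),$$
$$\tau(x_2Uh)=\tau(\sigma Uh)-\gamma u\,\tau(\sigma Ux_1)\,\tau(x_2Uh).$$
These identities hold for small $u$, and so for all $u>0$ by analyticity.

Let $\omega=(1+\gamma u\,\tau(\sigma x_2U))^{-1}\in(0,1)$, and let $E$ be the conditional expectation onto the algebra of $\sigma$. The two identities say that
$$E[x_1x_2U]=\omega\sigma E[x_2U],\qquad E[x_2U]=\omega\sigma E[U].$$
Since $U+ux_1x_2U=1$, we get $E[U]=(1+u\omega^2\sigma^2)^{-1}$. With $\kappa=t/\omega$, it follows that
$$\tau\big((x_1+t^2x_2^{-1})^{-1}\big)=\frac1\omega\,\tau\Big(\frac\sigma{\sigma^2+\kappa^2}\Big),\qquad\omega=1-\gamma q,\qquad q=\tau\Big(\frac{\sigma^2}{\sigma^2+\kappa^2}\Big).$$

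**The extremal case.** As $\kappa$ increases from $0$ to $\infty$, $q$ decreases from $1$ to $0$ and $t=\kappa(1-\gamma q)$ increases from $0$ to $\infty$. Substituting $dt=\omega\,d\kappa-\gamma\kappa\,dq$ in (19) gives
$$\tau(a_\sigma)-1=\frac2\pi\int_0^1\tau\Big(\frac{\sigma\kappa}{\sigma^2+\kappa^2}\Big)\frac{\gamma\,dq}{1-\gamma q},\qquad\kappa=\kappa(q).$$
By the Cauchy–Schwarz inequality, the trace in the integrand is at most $\sqrt{q(1-q)}$. Equality holds if and only if $\sigma$ is a scalar. Therefore
$$\tau(a_\sigma)-1\le\frac{2\gamma}\pi\int_0^1\frac{\sqrt{q(1-q)}}{1-\gamma q}\,dq=\frac{1-\sqrt{1-\gamma}}{1+\sqrt{1-\gamma}},$$
with the same case of equality. Since $\Sigma_0^2$ is similar to $\Sigma_1\Sigma_2$, the theorem follows. ∎

For scalar $\sigma$, this computation recovers $\beta_1$ without using Proposition 1, which is an independent check of (2).

### 6.5 Proof of Theorem 4

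**The score.** Let $\hat\theta=\Sigma_1^{-1/2}\hat\mu$. It is independent of the unlabeled samples and has law $\mathcal N(\theta,(I-\theta\theta^\top)/n_l)$. Hence $\hat\theta^\top\theta\to\eta$ and $\|\hat\theta\|^2\to\eta+\gamma_l$.

By Lemma 1, the prediction at $X^t=m_2+\Sigma_2^{1/2}Z$ is the sign of $h^\top Z+\delta$, where
$$h=M^{-1}\hat\theta,\qquad\delta=\hat\theta^\top\bar Z_1-h^\top\bar Z_2 .$$
Given $Y$ and the training data, this score is Gaussian with mean $Yh^\top\theta+\delta$ and variance $\|h\|^2-(h^\top\theta)^2$.

**Reduction to Wishart matrices.** Choose an orthonormal basis whose first vector is parallel to $\theta$. In each standardized $d\times n_j$ data matrix, the first row has i.i.d. entries of mean $0$ and variance $1$. The other rows are standard Gaussian and independent of it.

Centre the rows, and rescale the first so that its norm equals an independent $\chi_{n_j-1}$ variable. The other centred rows are rotation invariant in the hyperplane orthogonal to $(1,\dots,1)$, so the new Gram matrix is exactly Wishart. The scaling factor tends to $1$. Hence $\|\hat C_j-\tilde C_j\|\to0$, where $\tilde C_1,\tilde C_2$ are distributed as independent standard Gaussian empirical covariances. By (F2) and uniform continuity, $\|M^{-1}-\tilde M^{-1}\|\to0$ for $\tilde M=\tilde C_1^{-1}\#\tilde C_2$.

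**Limits.** The matrix $\tilde M$ is orthogonally invariant and independent of $\hat\theta$. For vectors $e,e'$ of bounded norm that are independent of $\tilde M$, and for $k=1,2$, it follows that
$$e^\top\tilde M^{-k}e'-(e^\top e')\,d^{-1}\operatorname{tr}\tilde M^{-k}\to0 .$$
By Theorem 1 and invariance under inversion, $d^{-1}\operatorname{tr}\tilde M^{-k}\to\beta_k$. Thus
$$h^\top\theta\to\beta_1\eta,\qquad\|h\|^2\to\beta_2(\eta+\gamma_l).$$
The first coordinate of $\bar Z_j$ tends to zero. Its other coordinates are i.i.d. $\mathcal N(0,1/n_j)$ and independent of $(\hat C_1,\hat C_2,\hat\theta)$. Hence $\delta\to0$. The misclassification probability therefore converges to
$$\Phi\left(-\frac{\beta_1\eta}{\sqrt{\beta_2(\eta+\gamma_l)-\beta_1^2\eta^2}}\right),$$
which is the stated limit. ∎
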